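# High-Resolution Age-Distortion Tradeoff: A Short Proof for Bounded Continuous Densities with Bounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a status update system in which samples of an analog source are quantized, encoded with real-valued codeword lengths, and sent over a noiseless channel. Li and Zhang showed that zero-wait sampling, uniform quantization and age-optimal coding minimize the age of information (AoI) up to an additive term that vanishes with the mean-squared distortion. Their proof relies on the Gish–Pierce theorem on entropy-constrained quantization. We give a short proof that imports no result from quantization theory or optimal sampling. It replaces the source density by its supremum on each quantization cell, which yields both the lower and the upper bound. The density need only be bounded and continuous on a bounded interval, and zero outside it. The same argument gives the slope $-\frac34$ of AoI against log distortion and the asymptotic optimality of the real-valued Shannon code.

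## I. Introduction

A monitor that tracks an analog source needs updates that are both recent and accurate. On a channel of fixed bit rate these needs conflict, because a finer description takes longer to send. The designer therefore has to decide when to sample, how to quantize and how to encode, and each decision affects the other two.

Freshness is commonly measured by the age of information (AoI) [1]. Age-optimal sampling for a given service time distribution was studied in [2], [3], and age-optimal lossless coding under zero-wait sampling in [4]. Li and Zhang [5] added a quantizer and a distortion constraint. They proved that zero-wait sampling, uniform quantization and real-valued AoI-optimal coding are jointly optimal as the distortion tends to zero.

The hard step in [5] is delegated to the theorem of Gish and Pierce [6], which says that uniform quantizers asymptotically minimize output entropy at a given distortion. As recounted in [8], the converse is only outlined in [6]. Gray, Linder and Li [7] prove it by a Lagrangian argument that passes from uniform to piecewise constant and then to general densities. Koch and Vazquez-Vilar [8, Sec. III] give a short derivation for quantizers whose largest squared error is at most a constant times the distortion. They remove this restriction by a much longer argument with an auxiliary density. Kreitmeier and Linder [9] recover the scalar result for weakly unimodal densities, under a moment condition, from a theorem on Rényi entropy. These works cover many sources that lie outside the setting of [5].

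Here we show that in the setting of [5] the whole theorem, including the quantization converse, follows from three elementary lemmas. The usual argument measures a cell by its length, and must then control the cells on which the density is far from constant. We measure a cell by its probability divided by the supremum of the density on it. This gives an inequality that holds for every quantizer at every resolution, and one application of dominated convergence completes the converse. The same suprema bound the distortion and entropy of the uniform quantizer through a single upper Darboux sum.

Several ingredients are known. The bound of AoI by $\frac32$ times the entropy appears in discrete time in [4, Cor. II.3], and the plan of matching it with a Shannon code is that of [5]. Lemma 1 applies to each cell the classical fact that a density bounded by $m$ has variance at least $1/(12m^2)$. For a uniform source it reduces to the cubic distortion formula used by György and Linder [10]. The vanishing of cell probabilities at high resolution is also standard (compare [9, Lemma 5.3]). Our contribution is the way these are combined, and each is proved below.

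Section II fixes the model. Section III states and proves the results. Section IV works out two examples, and Section V concludes. Appendix A, which the main proof does not use, treats cells that are not intervals.

## II. System Model

We use the model of [5]. Logarithms are to base 2. The samples are i.i.d. copies of a random variable $X$ whose density $f$ satisfies the following condition.

*Condition A:* $f$ vanishes outside a bounded interval $I$, is continuous on $I$, and is bounded by a constant $M$.

Since $t\log t$ is bounded on $(0,M]$, the variable $\log f(X)$ is integrable and the differential entropy $h(X)=-E[\log f(X)]$ is finite. The hypotheses of [5] imply Condition A. They also include differentiability, which we do not need.

### A. Sampling

The channel carries one bit per unit time, so a codeword of length $L$ has service time $L$. After each delivery, a stationary deterministic policy $S$ waits for a time $Z\ge0$, a bounded function of the last service time, and then takes a new sample. The zero-wait policy $S_{\rm z}$ has $Z=0$.

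### B. Compression

A quantizer $Q$ partitions $I$ into finitely or countably many intervals $A_i$ with representation points $c_i$. Put $p_i=P(X\in A_i)$. Cells of probability zero are omitted from all sums. The distortion and the entropy are

$$D(Q)=\sum_i\int_{A_i}(x-c_i)^2f(x)\,dx,\qquad H(Q)=-\sum_i p_i\log p_i .$$

A uniform quantizer $Q_\delta$ cuts $I$ along a grid of spacing $\delta$ with any offset. Its representation points may be the midpoints of the grid intervals, the midpoints of the cells, or the centroids.

A real-valued code $F$ assigns to the cells lengths $l_i>0$ with $\sum_i2^{-l_i}\le1$, and $L$ is the length assigned to the cell of $X$. The Shannon code $F_{\rm s}$ has $l_i=-\log p_i$.

### C. Joint Optimization Problem

The objective in [5] is the average age

$$\mathrm{AoI}(S,Q,F)=\frac{E[(L+Z)^2]}{2E[L+Z]}+E[L],\tag{1}$$

taken to be $+\infty$ if $E[L^2]=\infty$. The optimal value at distortion $D$ is

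$$\mathrm{AoI}^*(D)=\inf\{\mathrm{AoI}(S,Q,F): D(Q)\le D\},\tag{2}$$

which is written $\mathrm{AoI}(S^*,Q^*,F^*)$ in [5]. The value of the AoI-optimal code is $\mathrm{AoI}(S,Q,F^*)=\inf_F\mathrm{AoI}(S,Q,F)$. We never need these infima to be attained.

### D. Preliminaries

Besides Jensen's inequality and dominated convergence, we use two textbook facts.

- *Gibbs' inequality:* if $q_i>0$ and $\sum_iq_i\le1$, then $-\sum_ip_i\log p_i\le-\sum_ip_i\log q_i$.
- *Darboux's theorem:* the upper sums of a bounded continuous function on a bounded interval tend to its integral as the mesh tends to zero.

**Definition 1.** For a quantizer $Q$, let $M_i=\sup_{A_i}f$, let $g_Q$ be the function equal to $M_i$ on $A_i$, and put

$$G(Q)=-E[\log g_Q(X)]=-\sum_ip_i\log M_i .$$

Since $f\le g_Q\le M$, we have

$$-\log M\le G(Q)\le h(X).\tag{3}$$

## III. Main Results

The following are Theorems 1 and 2 of [5], under Condition A alone.

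**Theorem 1.** *Let $f$ satisfy Condition A. At distortion level $D$, let $Q_{\rm uni}$ be either*

*(i) a uniform quantizer whose distortion equals $D$, or*

*(ii) the uniform quantizer that cuts $I$ into the fewest equal cells for which the distortion is at most $D$.*

*Then*

$$\lim_{D\to0}\big[\mathrm{AoI}(S_{\rm z},Q_{\rm uni},F^*)-\mathrm{AoI}^*(D)\big]=0,$$

*and the same holds with $F_{\rm s}$ in place of $F^*$.*

**Remark 1.** Case (i) is the convention of [5]. Case (ii) gives an explicit feasible design for every $D$.

**Theorem 2.** *Let $f$ satisfy Condition A. As $D\to0$,*

$$\mathrm{AoI}^*(D)=\tfrac32h(X)-\tfrac34\log(12D)+o(1).\tag{4}$$

*As $\delta\to0$,*

$$\mathrm{AoI}(S_{\rm z},Q_\delta,F^*)+\tfrac32\log\delta\to\tfrac32h(X),\qquad \frac{\mathrm{AoI}(S_{\rm z},Q_\delta,F^*)}{\log D(Q_\delta)}\to-\frac34 .\tag{5}$$

**Remark 2.** If the sampler in (2) is fixed to be $S_{\rm z}$, or the quantizer to be $Q_{\rm uni}$, the optimal value lies between the two quantities compared in Theorem 1. The partial optimality results [5, Theorems 3 and 4] therefore follow as well.

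The proof has three steps. We bound the AoI of every policy from below, bound the AoI of one policy from above, and check that the bounds meet.

### A. Lower Bound for All Policies

**Lemma 1.** *Every quantizer satisfies*

$$12D(Q)\ge\sum_i\frac{p_i^3}{M_i^2},\tag{6}$$

*and consequently*

$$H(Q)\ge G(Q)-\tfrac12\log\big(12D(Q)\big).\tag{7}$$

*Proof.* The part of $A_i$ within distance $t$ of $c_i$ has probability at most $2M_it$. Hence

$$\begin{aligned}\int_{A_i}(x-c_i)^2f(x)\,dx&=\int_0^\infty 2t\,P(X\in A_i,\ |X-c_i|>t)\,dt\\&\ge\int_0^{p_i/(2M_i)}2t\,(p_i-2M_it)\,dt=\frac{p_i^3}{12M_i^2}.\end{aligned}$$

Summing over $i$ gives (6). For (7) we may assume $H(Q)<\infty$. By (6) and the concavity of the logarithm,

$$\log\big(12D(Q)\big)\ge\sum_ip_i\log\frac{p_i^2}{M_i^2}=2G(Q)-2H(Q).\qquad\blacksquare$$

**Lemma 2.** *Suppose $D(Q_n)\to0$. Then for each interior point $x$ of $I$ with $f(x)>0$, the cell of $Q_n$ containing $x$ shrinks to $x$. Moreover, $G(Q_n)\to h(X)$.*

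*Proof.* By (6), every cell of $Q_n$ has probability at most $(12M^2D(Q_n))^{1/3}$, which tends to zero. Fix $r>0$. By continuity, both $[x-r,x]$ and $[x,x+r]$ have positive probability, so for large $n$ the cell of $x$ contains neither. Being an interval, it then lies in $(x-r,x+r)$. This proves the first claim.

By continuity again, $g_{Q_n}(X)\to f(X)$ almost surely. Since $\log f(X)\le\log g_{Q_n}(X)\le\log M$, dominated convergence gives the second claim. $\blacksquare$

Now take any policy with finite AoI. Jensen's inequality, the bound $Z\ge0$, and Gibbs' inequality with $q_i=2^{-l_i}$ give, in turn,

$$\mathrm{AoI}(S,Q,F)\ge\tfrac12E[L+Z]+E[L]\ge\tfrac32E[L]\ge\tfrac32H(Q).\tag{8}$$

Lemma 2 holds for every sequence of quantizers with vanishing distortion, so $\inf\{G(Q):D(Q)\le D\}\to h(X)$ as $D\to0$. Combining this with (7) and (8) yields

$$\mathrm{AoI}^*(D)\ge\tfrac32h(X)-\tfrac34\log(12D)-o(1).\tag{9}$$

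### B. Upper Bound for the Uniform Quantizer

**Lemma 3.** *As $\delta\to0$,*

$$12D(Q_\delta)\le(1+o(1))\,\delta^2,\tag{10}$$

$$\mathrm{AoI}(S_{\rm z},Q_\delta,F_{\rm s})\le\tfrac32\big(h(X)-\log\delta\big)+o(1).\tag{11}$$

*Proof.* Put $U=\delta\sum_iM_i$. Since $p_i\le\delta M_i$, we have $U\ge1$. All but at most two cells have length $\delta$, so $U$ exceeds an upper Darboux sum of $f$, of mesh at most $\delta$, by at most $2M\delta$. Hence $U\to1$.

With either choice of midpoint, cell $i$ contributes at most $M_i\delta^3/12$ to the distortion, and the centroid does no worse. Thus $12D(Q_\delta)\le U\delta^2$, which is (10).

For the Shannon code, Gibbs' inequality with $q_i=\delta M_i/U$, followed by (3), gives

$$E[L]=H(Q_\delta)\le G(Q_\delta)+\log\frac U\delta\le h(X)-\log\delta+o(1).\tag{12}$$

Let $C=\sup_{0<t\le M}t\log^2t<\infty$. There are at most $|I|/\delta+2$ cells, and each has $p_i/\delta\le M$. Therefore

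$$\operatorname{Var}(L)\le E[(L+\log\delta)^2]=\delta\sum_i\frac{p_i}{\delta}\log^2\frac{p_i}{\delta}\le C\,(|I|+2\delta).$$

Also $l_i\ge-\log(M\delta)$ for all $i$, so the lengths are positive for small $\delta$ and $E[L]\to\infty$. Setting $Z=0$ in (1),

$$\mathrm{AoI}(S_{\rm z},Q_\delta,F_{\rm s})=\tfrac32E[L]+\frac{\operatorname{Var}(L)}{2E[L]}=\tfrac32E[L]+o(1).$$

Together with (12), this proves (11). $\blacksquare$

### C. Asymptotic Optimality of the Joint Policy

*Proof of Theorems 1 and 2.* Let $D\to0$, and let $\delta$ be the spacing of $Q_{\rm uni}$. By Lemma 2, a cell of $Q_{\rm uni}$ shrinks to an interior point of $I$. That cell is eventually a whole grid interval, so $\delta\to0$. We claim that

$$12D\le(1+o(1))\,\delta^2.\tag{13}$$

In case (i) this is (10). In case (ii) the number of cells $N=|I|/\delta$ tends to infinity. The quantizer with $N-1$ equal cells has distortion greater than $D$ and spacing $\delta N/(N-1)$, and applying (10) to it gives (13).

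By (9), the feasibility of $Q_{\rm uni}$, the definition of $F^*$, (11) and (13), in that order,

$$\begin{aligned}\tfrac32h(X)-\tfrac34\log(12D)-o(1)&\le\mathrm{AoI}^*(D)\\&\le\mathrm{AoI}(S_{\rm z},Q_{\rm uni},F^*)\\&\le\mathrm{AoI}(S_{\rm z},Q_{\rm uni},F_{\rm s})\\&\le\tfrac32h(X)-\tfrac32\log\delta+o(1)\\&\le\tfrac32h(X)-\tfrac34\log(12D)+o(1).\end{aligned}$$

The two ends differ by $o(1)$, so any two terms of the chain do. This proves Theorem 1, and case (ii) gives (4).

For (5), let $\delta\to0$ and put $D=D(Q_\delta)$. This is positive by (6) and tends to zero by (10), so case (i) applies. Both limits can then be read off the chain. $\blacksquare$

## IV. Examples

Two sources show how little Lemma 1 loses.

First let $X$ be uniform on $[0,1]$. Then $G(Q)=0$ for every quantizer, so (7) and (8) give $\mathrm{AoI}^*(D)\ge-\frac34\log(12D)$ with no error term. With $N\ge2$ equal cells we have $D=1/(12N^2)$, and zero-wait sampling with the Shannon code has AoI $\frac32\log N$. The lower bound is attained exactly at these distortions.

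Next let $f(x)$ be proportional to $e^{-x}$ on $[0,b]$, one of the sources simulated in [5]. Cut $[0,b]$ into equal cells of length $\delta$ and use centroids. Every cell has $p_i/M_i=1-e^{-\delta}$, and

$$D(Q_\delta)=1-\frac{(\delta/2)^2}{\sinh^2(\delta/2)}=\frac{\delta^2}{12}+O(\delta^4).$$

The two sides of (7) therefore differ by $\delta/(2\ln2)+O(\delta^2)$ bits, whatever the value of $b$.

## V. Conclusion

For a bounded continuous density on a bounded interval, we have given a self-contained proof that zero-wait sampling, uniform quantization, and real-valued AoI-optimal or Shannon coding are jointly optimal as the distortion vanishes. The Gish–Pierce theorem used in [5] is replaced by inequality (7), one passage to the limit, and an upper Darboux sum. The sampler enters only through $Z\ge0$, so no optimality criterion for zero-wait sampling is needed.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

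[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[3] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, 2019.

[4] P. Mayekar, P. Parag, and H. Tyagi, "Optimal source codes for timely updates," *IEEE Trans. Inf. Theory*, vol. 66, no. 6, 2020; arXiv:1810.05561.

[5] J. Li and W. Zhang, "Joint design of sampler and compressor for timely status updates: Age-distortion tradeoff," arXiv:2305.03310, 2023.

[6] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing," *IEEE Trans. Inf. Theory*, vol. 14, no. 5, 1968.

[7] R. M. Gray, T. Linder, and J. Li, "A Lagrangian formulation of Zador's entropy-constrained quantization theorem," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, 2002.

[8] T. Koch and G. Vazquez-Vilar, "A rigorous approach to high-resolution entropy-constrained vector quantization," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018. Section numbers refer to the preprint arXiv:1507.08349.

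[9] W. Kreitmeier and T. Linder, "High-resolution scalar quantization with Rényi entropy constraint," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011; arXiv:1008.1744.

[10] A. György and T. Linder, "Optimal entropy-constrained scalar quantization of a uniform source," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

## Appendix A: Cells That Are Not Intervals

The model of [5] has interval cells. Under Condition A, Theorems 1 and 2 remain true if the infimum in (2) runs over all countable Borel partitions of $I$. Only (9) needs a new argument, since neither Lemma 1 nor (8) uses the shape of the cells.

Let $D(Q)\le D<1$ and put $w=D^{1/4}$. On the event $X\in A_i$, define

$$K=\Big\lfloor\frac{X-c_i}{w}+\frac12\Big\rfloor .$$

Split each cell according to the value of $K$, keeping its representation point. The resulting quantizer $Q'$ has $D(Q')=D(Q)$ and $H(Q')\le H(Q)+H(K)$, where $H(K)$ is the entropy of $K$. Its cells have diameter at most $w$, so the dominated convergence step of Lemma 2 gives $G(Q')\to h(X)$ as $D\to0$, uniformly in $Q$.

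Since $|K|\le2|X-c_i|/w$ on $A_i$, we have $E|K|\le2\sqrt D/w=2w$. Gibbs' inequality with $q_k=\frac{1-w}{1+w}\,w^{|k|}$, $k\in\mathbb Z$, gives

$$H(K)\le\log\frac{1+w}{1-w}+2w\log\frac1w\to0 .$$

Applying (7) to $Q'$ now yields $H(Q)\ge h(X)-\frac12\log(12D)-o(1)$, uniformly in $Q$. Together with (8), this is (9). $\blacksquare$
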